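# An Inverse-Square Law for the Cost of Delay-Induced Reachability in Two Classes of Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuation on the delay presupposes that the target can be reached without delay. We ask which other targets an arbitrarily small delay $\tau$ makes reachable, and at what quadratic cost. We answer for single-input control-affine systems in two settings: the flow of the controlled vector field is periodic, or the primitive of the control is constrained to a bounded interval. The reachable sets converge to that of an averaged problem, which may be larger than the closure of the non-delayed reachable set. Where a generic rank condition holds, almost every target has bounded cost, or cost asymptotic to $W/\tau^2$ with $W>0$ the value of the averaged problem, or is unreachable for small $\tau$. For analytic systems with periodic flow, this holds without any rank condition, for all but countably many final times. One example is solved in closed form, and another shows that periodicity cannot simply be dropped.

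## I. Introduction

Fix $T,M>0$ and a history $\phi\in C^0([-M,0],\mathbb R^n)$. For $\tau\in[0,M]$, we study the system

$$
\begin{cases}\dot x(t)=f_0(x(t))+f_1(x(t-\tau))+u(t)f_2(x(t)),\\ x=\phi\ \text{ on }[-M,0],\qquad u\in L^2([0,T],\mathbb R).\end{cases}\tag{1}
$$

Problem $(\mathbf{OCP})_\tau$ is to achieve $x(T)=\bar x$ with the least cost $C_T(u)=\int_0^Tu^2\,dt$. We write $V_\tau(\bar x)\in[0,\infty]$ for its value and $\mathcal A_\tau=\{V_\tau<\infty\}$ for the reachable set.

Bonalli, Hérissé and Trélat [1] proved that the extremals of $(\mathbf{OCP})_\tau$ converge as $\tau\to0$ when $(\mathbf{OCP})_0$ has a unique solution with a unique, normal, extremal lift. They based a homotopy method on this result and extended it to general nonlinear systems in [2]. In both works, the problem from which the homotopy starts is assumed to be feasible.

Yet $(\mathbf{OCP})_\tau$ may be feasible for every small $\tau>0$ while the target stays far from $\mathcal A_0$. Indeed, a control of size $1/\tau$ keeps $x(t)$ and $x(t-\tau)$ apart, and this produces velocities that the non-delayed system does not have. *Which targets does a vanishing delay add, and how much do they cost?*

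We answer when the flow of $f_2$ is periodic, and for arbitrary smooth Lipschitz fields when $\int_0^tu$ is constrained to a bounded interval. We identify the limit of $\mathcal A_\tau$ and the $\Gamma$-limit $W$ of $\tau^2V_\tau$. We then restore the exact terminal constraint. Under the further hypotheses of Theorem 2, almost every added target costs $(W+o(1))/\tau^2$, and any other rate of blow-up is confined to a null set.

The interaction of fast oscillations with delays is known in vibrational control [3], [4] and in delayed feedback [5]. Artstein and Slemrod [6] described the limits of uncontrolled equations with a delay on the fast scale by invariant measures. Our averaging step follows the ideas of limit occupational measures [7] and of Young measures on patterns [8]. Matching conditions on marginals appear in the relaxation of controls with a fixed delay, due to Warga and to Rosenblueth and Vinter (see [9]). Impulsive controls with a fixed delay are treated in [10]. To our knowledge, neither the limit of the reachable sets of (1) nor the blow-up of its value function has been determined before.

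Section II introduces the limit problem and states the results, which are proved in Section III. Section IV gives two examples and Section V concludes. Two technical lemmas are collected in Section VI.

## II. Assumptions, Limit Problem and Main Results

Put $x_0=\phi(0)$ and $f=f_0+f_1$. Let $\Phi^a$ be the flow of $f_2$, and let $w(t)=\int_0^tu$ be the *primitive* of the control, with $w=0$ for $t\le0$. We always assume:

- $(H_1)$ The fields $f_0,f_1,f_2$ are smooth and globally Lipschitz.

We also assume **one** of the following:

- $(H_P)$ $\Phi^P=\mathrm{id}$ for some $P>0$, and all $L^2$ controls are admissible. We set $J=\mathbb R/P\mathbb Z$.
- $(H_L)$ For some $L>0$, the admissible controls are those with $|w|\le L$ on $[0,T]$, and $V_\tau,\mathcal A_\tau$ are defined accordingly. We set $J=[-L,L]$.

The first case is the problem of [1] when the control is, for instance, an angular velocity. The second puts no further condition on the fields. In both, $w$ takes values in the compact space $J$. Define

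$$
G(y,z,a,b)=d\Phi^a(y)^{-1}\big(f_0(\Phi^a y)+f_1(\Phi^b z)\big),\qquad g(y,a,b)=G(y,y,a,b).
$$

Probability measures on $J^2$ carry the weak topology. Let $\mathcal C$ be the set of those whose two marginals coincide. A *pattern* is a periodic map $\omega\in H^1_{\rm loc}(\mathbb R,J)$, of any period. We denote by $\nu_\omega$ the law of $(\omega(s),\omega(s-1))$ when $s$ is uniform on a period, and by $e_\omega$ the mean of $\omega'^2$. Set

$$
I(\nu)=\inf\Big\{\liminf_k e_{\omega_k}\ :\ \nu_{\omega_k}\to\nu\Big\}\in[0,\infty].
$$

This functional depends on $J$ only.

A *relaxed control* is a measurable family $\mu=(\mu_t)_{t\in[0,T]}$ of probability measures on $J^2$. It is *balanced* if $\mu_t\in\mathcal C$ a.e., and *diagonal* if $\mu_t$ is carried by $\{a=b\}$ a.e. Its trajectory $y_\mu$ solves

$$
\dot y(t)=\int_{J^2} g(y(t),a,b)\,d\mu_t(a,b),\qquad y(0)=x_0. \tag{2}
$$

The limit problem is

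$$
(\mathbf{OCP})_*\qquad \min\ \mathcal E(\mu)=\int_0^TI(\mu_t)\,dt,\qquad \mu\text{ balanced},\quad \alpha\in J,\quad \Phi^\alpha(y_\mu(T))=\bar x .
$$

Let $W(\bar x)$ be its value. Let $\mathcal A_*$ be the set of all points $\Phi^\alpha(y_\mu(T))$ with $\alpha\in J$ and $\mu$ balanced, of finite cost or not.

**Theorem 1.** *Assume $(H_1)$ and either $(H_P)$ or $(H_L)$. The following hold, with limits taken as $\tau\to0^+$.*

1. *$\mathcal A_*$ is compact, and $\mathcal A_\tau\to\mathcal A_*$ in Hausdorff distance.*
2. *For every $\bar x$, we have $\liminf\tau^2V_\tau(\bar x_\tau)\ge W(\bar x)$ whenever $\bar x_\tau\to\bar x$, and $\tau^2V_\tau(\bar x_\tau)\to W(\bar x)$ for some such family.*
3. *$W$ vanishes exactly on $\overline{\mathcal A_0}$ and is finite on a dense subset of $\mathcal A_*$.*
4. *Suppose that $\bar x_\tau\to\bar x$ and $\tau^2V_\tau(\bar x_\tau)\to W(\bar x)<\infty$. If $(x_\tau,w_\tau)$ is optimal for the target $\bar x_\tau$, the curves $t\mapsto\Phi^{-w_\tau(t)}(x_\tau(t))$ are relatively compact in $C^0$, and their closure points are optimal trajectories of $(\mathbf{OCP})_*$.*

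Item 2 lets the target move, whereas $(\mathbf{OCP})_\tau$ prescribes it. Call a fixed target $\bar x$ *regular* if one of the following holds as $\tau\to0^+$:

- **(A)** $\bar x\in\mathcal A_0$ and $V_\tau(\bar x)$ stays bounded;
- **(B)** $\bar x\in\mathcal A_*\setminus\overline{\mathcal A_0}$ and $\tau^2V_\tau(\bar x)\to W(\bar x)\in(0,\infty)$;
- **(C)** $\bar x\notin\mathcal A_*$ and $V_\tau(\bar x)=\infty$ for all small $\tau$.

In case (B), $(\mathbf{OCP})_\tau$ has a solution for every small $\tau>0$, but no homotopy can start from $\tau=0$.

Let $\Omega$ be the open set where $f_2\neq0$ and the fields $f_2$, $\mathrm{ad}^k_{f_2}f$ $(k\ge1)$ span $\mathbb R^n$. It depends only on the non-delayed system. By Thom's transversality theorem, for given $f_2$ and generic $f$, it contains almost every point where $f_2\ne0$.

**Theorem 2.** *Assume $(H_1)$.*

*(a) Under $(H_P)$ or $(H_L)$, for every $T>0$, all targets in $\Omega$ are regular except for a set which is null and meager.*

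*(b) Under $(H_P)$, if $f_0,f_1,f_2$ are real-analytic, then for all but countably many $T>0$, almost every target in $\mathbb R^n$ is regular.*

The last result tells when targets are really added.

**Theorem 3.** *Assume $(H_1)$.*

*(a) Under $(H_P)$, fix $f_1$ and $f_2$. Then $\mathcal A_*=\overline{\mathcal A_0}$ for all $f_0,\phi,T$ if and only if*

$$
df_2(x)\,df_1(x')\,f_2(x')\in\mathbb Rf_2(x)\quad\text{for all }x,x'\text{ on a common orbit of }f_2. \tag{3}
$$

*(b) Under $(H_L)$, suppose that $x_0\in\Omega$ and that, at $x_0$,*

$$
df_2\,df_1\,f_2\notin\mathrm{span}\{f_2,\ \mathrm{ad}_{f_2}f,\ \mathrm{ad}^2_{f_2}f\}.
$$

*Then, for every small $L$ and every $T$ small enough in terms of $L$, case (B) occurs on a set of positive measure.*

The conditions at $x_0$ in Theorem 3(b) are generic when $n\ge4$.

## III. Proofs of the Main Results

### A. Averaging

We use the Goh transformation $y(t)=\Phi^{-w(t)}(x(t))$ (see [11]). It turns (1) into

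$$
\dot y(t)=G\big(y(t),y(t-\tau),w(t),w(t-\tau)\big),\qquad y=\phi\ \text{ on }[-M,0]. \tag{4}
$$

Denote the solution by $y_{\tau,w}$. By $(H_1)$, $|G|\le C(1+|y|+|z|)$ on $\mathbb R^{2n}\times J^2$. Gronwall's inequality shows that the curves $y_{\tau,w}$ and $y_\mu$ are bounded and Lipschitz on $[0,T]$, uniformly in $\tau,w,\mu$. In particular, the weak compactness argument of [1] shows that $V_\tau$ is attained when finite.

Identify $\mu$ with the measure $dt\,d\mu_t$ on $[0,T]\times J^2$. Relaxed controls then form a compact metrizable space [12]. Put $\mu^{\tau,w}_t=\delta_{(w(t),w(t-\tau))}$.

**Lemma 1.** *If $\tau_k\ge0$, $\tau_k\to0$ and $\mu^{\tau_k,w_k}\to\mu$, then $y_{\tau_k,w_k}\to y_\mu$ uniformly on $[0,T]$. Moreover, $\mu\mapsto y_\mu$ is continuous.*

**Proof:** The curves $y_k=y_{\tau_k,w_k}$ are bounded and equicontinuous on $[-M,T]$. Along a subsequence converging to some $y$, the functions $G(y_k(t),y_k(t-\tau_k),a,b)$ converge to $g(y(t),a,b)$ uniformly in $(t,a,b)$. The integral form of (4) therefore passes to the limit and gives (2). Uniqueness yields $y=y_\mu$. The same argument applied to (2) proves the second claim. □

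**Lemma 2.** *(a) If $\tau_k\to0^+$ and $\mu^{\tau_k,w_k}\to\mu$, then $\mu$ is balanced and $\mathcal E(\mu)\le\liminf\tau_k^2\int_0^T\dot w_k^2$.*

*(b) Let $\mu$ be balanced and $\alpha\in J$. There are admissible primitives $w_\tau$ such that $w_\tau(T)=\alpha$, $\mu^{\tau,w_\tau}\to\mu$ and $\limsup\tau^2\int_0^T\dot w_\tau^2\le\mathcal E(\mu)$. Also, $\mu$ is a limit of balanced controls of finite cost.*

*(c) If $\mu$ is diagonal and $\alpha\in J$, there are admissible primitives $w_k$ with $w_k(T)=\alpha$ and $\mu^{0,w_k}\to\mu$.*

**Proof:** We use the properties of $I$ in Lemma 3 (Section VI). Divide $[0,T]$ into $2^N$ equal intervals. Let $\mu^N$ be equal, on each such interval $S$, to the mean $\mu_S$ of $\mu$ over $S$. By Lebesgue differentiation, $\mu^N_t\to\mu_t$ a.e.

(a) For $S=[t_1,t_2]$, apply Lemma 3(d) to $\omega_k(s)=w_k(t_1+\tau_ks)$ with $\ell_k=|S|/\tau_k$. It gives $\mu_S\in\mathcal C$ and

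$$
|S|\,I(\mu_S)\le\liminf\tau_k^2\int_S\dot w_k^2 .
$$

Sum over $S$ and let $N\to\infty$. The claim follows from the closedness of $\mathcal C$, the lower semicontinuity of $I$ and Fatou's lemma.

(b) Since $I$ is convex and lower semicontinuous, Jensen's inequality gives $\mathcal E(\mu^N)\le\mathcal E(\mu)$. Fix a metric for the weak topology. For each $S$, choose a pattern $\omega_S$ with $\nu_{\omega_S}$ within $1/N$ of $\mu_S$ and $e_{\omega_S}\le I(\mu_S)+1/N$. The step controls $\tilde\mu^N$ with values $\nu_{\omega_S}$ are balanced, have finite cost, and converge to $\mu$.

For fixed $N$, set $w_\tau(t)=\omega_S(t/\tau)$ on $S$. Modify it on $2^N+1$ intervals of length $\tau$, by shortest constant-speed paths in $J$, so that it is continuous and joins $0$ to $\alpha$. Each modification contributes $O(\tau)$ to $\tau^2\int\dot w_\tau^2$. Hence $\mu^{\tau,w_\tau}\to\tilde\mu^N$ and

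$$
\tau^2\int_0^T\dot w_\tau^2\longrightarrow\sum_S|S|\,e_{\omega_S}\le\mathcal E(\mu)+T/N .
$$

Now let $N=N(\tau)$ tend to infinity slowly enough.

(c) By the chattering lemma [12], the common marginal of $\mu$ is a limit of $J$-valued step functions. Replace their jumps by short ramps, and add ramps at $0$ and $T$. □

**Proof of Theorem 1:** Let $\tau_k\to0^+$, and let $w_k$ steer the system with delay $\tau_k$ to $\bar x_k\to\bar x$. Along a subsequence realizing the lower limit of the rescaled costs, we may assume $\mu^{\tau_k,w_k}\to\mu$ and $w_k(T)\to\alpha$. Lemmas 1 and 2(a) show that $\mu$ is balanced and that

$$
\bar x=\Phi^\alpha(y_\mu(T))\in\mathcal A_*,\qquad W(\bar x)\le\mathcal E(\mu)\le\liminf\tau_k^2\int_0^T\dot w_k^2. \tag{5}
$$

Conversely, let $\bar x\in\mathcal A_*$. Apply Lemmas 2(b) and 1 to a minimizing sequence and diagonalize. This gives points $\bar x_\tau\in\mathcal A_\tau$ tending to $\bar x$ with $\limsup\tau^2V_\tau(\bar x_\tau)\le W(\bar x)$.

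Since the sets $\mathcal A_\tau$ are uniformly bounded, items 1 and 2 follow. Item 4 follows from (5), which also shows that $W$ is attained when finite.

By Lemma 3(c), $W(\bar x)=0$ if and only if $\bar x$ is reached by a diagonal control. Diagonal controls form a compact set containing every $\mu^{0,w}$. By Lemmas 1 and 2(c), their endpoints form exactly $\overline{\mathcal A_0}$. The density claim follows from the last part of Lemma 2(b). □

### B. Fixed Targets under the Rank Condition

Put $S_0=\overline{\mathcal A_0}$, $S_r=\{W<r\}$ for $0<r<\infty$, and $S_\infty=\mathcal A_*$. For $0<r\le\infty$, let $U_r$ be the set of points having a neighborhood $B$ with

$$
\limsup_{\tau\to0^+}\ \sup_B\ \tau^2V_\tau<r .
$$

Let $U_0$ be the set of points having a neighborhood on which $V_\tau$ is bounded, uniformly for small $\tau\ge0$. Each $U_r$ is open, and $U_r\subset S_r$ by Theorem 1.

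Let $R$ be a countable dense subset of $[0,\infty]$ containing $0$ and $\infty$. Then

$$
\text{every target outside }\ \bigcup_{r\in R}(S_r\setminus U_r)\ \text{ is regular.} \tag{6}
$$

Indeed, if such a target lies in $S_0$, it satisfies (A). If it lies outside $S_\infty$, it satisfies (C) by Theorem 1. Otherwise it lies in $U_\infty\setminus S_0$, so $0<W(\bar x)<\infty$. It then lies in $U_r$ for every $r\in R$ above $W(\bar x)$, and item 2 of Theorem 1 gives (B).

**Proof of Theorem 2(a):** Let $\bar x\in\Omega\cap S_r$. We prove that there are $c,C>0$ such that

$$
\text{for all small }h,\ \text{the set }U_r\cap B(\bar x,Ch)\text{ contains a ball of radius }ch. \tag{7}
$$

The Borel set $\Omega\cap(S_r\setminus U_r)$ is then nowhere dense and contains none of its density points. It is therefore null, and (6) concludes.

Write $\bar x=\Phi^\alpha(\bar y)$ with $\bar y=y_\mu(T)$ and $\mu$ balanced. We take $\mu$ diagonal if $r=0$, and $\mathcal E(\mu)<r$ if $0<r<\infty$.

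*1) A basis of velocities.* Put $v(a)=g(\bar y,a,a)$. Then

$$
v^{(k)}(\alpha)=d\Phi^\alpha(\bar y)^{-1}\mathrm{ad}_{f_2}^kf(\bar x),\qquad f_2(\bar y)=d\Phi^\alpha(\bar y)^{-1}f_2(\bar x).
$$

These derivatives lie in the span of the differences of values of $v$. As $\bar x\in\Omega$, there are $a_0,\dots,a_{n-1}\in J$ such that the vectors $v(a_i)-v(a_0)$, $1\le i<n$, form a basis together with $f_2(\bar y)$.

*2) A terminal maneuver.* Fix real representatives of $\alpha$ and the $a_i$. Choose $\epsilon=\pm1$ so that $\alpha+\epsilon s\in J$ for small $s>0$. For $\theta\in[\frac1{2n},\frac1n]^n$, put $\theta_0=1-\sum_{i=1}^{n-1}\theta_i$.

Let $\sigma_\theta:[T-h,T]\to J$ take the values $a_0,\dots,a_{n-1}$ on successive intervals of lengths $h\theta_0,\dots,h\theta_{n-1}$. Insert linear ramps of duration $h^2$ so that it is continuous, starts at $0$ and ends at $\alpha+\epsilon h\theta_n$. It depends continuously on $\theta$, does not depend on $\tau$, and has cost $O(h^{-2})$.

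Consider any $\tau\in[0,h^2]$ and any admissible primitive $w$ on $[0,T-h]$ with

$$
w(T-h)=0\ \text{ in }J,\qquad |y_{\tau,w}(T-h)-y_\mu(T-h)|\le h^2. \tag{8}
$$

Continue it by $\sigma_\theta$. On $[T-h,T]$, both $y(t)$ and $y(t-\tau)$ equal $\bar y+O(h)$. On the $i$-th interval, $w(t)=w(t-\tau)=a_i$ outside a set of length $O(h^2)$. Thus (4) gives

$$
y(T)=y_\mu(T-h)+h\sum_{i=0}^{n-1}\theta_iv(a_i)+O(h^2).
$$

Applying $\Phi^{\alpha+\epsilon h\theta_n}$, we obtain $x(T)=\xi_h+hA\theta+O(h^2)$, uniformly in $\theta,\tau,w$, where

$$
\begin{aligned}
\xi_h&=\bar x+d\Phi^\alpha(\bar y)\big[y_\mu(T-h)-\bar y+hv(a_0)\big]=\bar x+O(h),\\
A\theta&=d\Phi^\alpha(\bar y)\Big[\sum_{i=1}^{n-1}\theta_i\big(v(a_i)-v(a_0)\big)+\epsilon\theta_nf_2(\bar y)\Big].
\end{aligned}
$$

The matrix $A$ is invertible. Apply Lemma 4(a) to $\theta\mapsto A^{-1}(x(T)-\xi_h)/h$. For small $h$, the endpoints cover an open ball $B_h\subset B(\bar x,Ch)$ of radius $ch$, which is independent of $\tau$ and $w$.

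*3) The initial arc.* Fix $h$. It remains to achieve (8) for all small $\tau$ at the required cost. We use Lemmas 1 and 2 on $[0,T-h]$.

- If $0<r<\infty$, Lemma 2(b) does so with upper limit of the rescaled cost at most $\mathcal E(\mu)<r$. The rescaled cost of $\sigma_\theta$ tends to zero.
- If $r=\infty$, first approximate $\mu$ by a control of finite cost, moving $y_\mu(T-h)$ by less than $h^2/2$. Then use Lemma 2(b).
- If $r=0$, Lemma 2(c) gives one primitive $w$ satisfying (8) at $\tau=0$ with error below $h^2/2$. Since $\mu^{\tau,w}\to\mu^{0,w}$, the same $w$ works for all small $\tau$.

In each case $B_h\subset U_r$, which proves (7). □

### C. Fixed Targets for Analytic Systems

The final time now varies, and we write $S_r(t)$ and $U_r(t)$. We replace the density argument by a comparison of volumes, of the kind used for subsemigroups of Lie groups. The group property of $\Phi$ gives

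$$
d\Phi^\beta(y)\,g(y,\beta+a,\beta+b)=g(\Phi^\beta y,a,b). \tag{9}
$$

**Proof of Theorem 2(b):** Call a pattern *real* if it lifts to a periodic real-valued function. Put $X_\omega=\int g(\cdot,a,b)\,d\nu_\omega$. These fields are analytic, and complete since they grow at most linearly.

To treat the levels $r>0$, let $\mathcal F$ be the family of the $X_\omega$ with $\omega$ real. To treat $r=0$, use only constant patterns. Let $\mathcal L$ be the Lie algebra of fields on $\mathbb R\times\mathbb R^n$ generated by $(0,f_2)$ and the $(1,X)$, $X\in\mathcal F$.

*1) Suppose that $\dim\mathcal L(0,x_0)\le n$.* By Nagano's theorem [11], $\mathbb R^{1+n}$ is partitioned into connected immersed submanifolds, the leaves, whose tangent spaces are the values of $\mathcal L$. By Lemma 3(a), the field $(1,\int g\,d\nu)$ is tangent to the leaves for every $\nu\in\mathcal C$. When $r=0$, the same holds for diagonal $\nu$.

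A field which is measurable in time and tangent to the leaves can be integrated inside each leaf. By uniqueness, the curves $(t,y_\mu(t))$ do not change leaf, and neither do the orbits of $(0,f_2)$. Hence $\{t\}\times S_r(t)$ lies in the leaf through $(0,x_0)$. This leaf has dimension at most $n$ and is transverse to the hyperplanes of constant time. So $S_r(t)$ is null for every $t$.

*2) Suppose that $\dim\mathcal L(0,x_0)=n+1$.* The proof of Krener's theorem [11] provides a composition of flows of generators, starting at $(0,x_0)$, whose differential with respect to the durations has rank $n+1$ somewhere. Thus there are $X_i=X_{\omega_i}\in\mathcal F$ such that, with

$$
\Psi(x,\theta,s)=\Phi^{s_m}\circ e^{\theta_mX_m}\circ\cdots\circ\Phi^{s_1}\circ e^{\theta_1X_1}(x),
$$

the map $(\theta,s)\mapsto(\sum\theta_i,\Psi(x,\theta,s))$ has rank $n+1$ at some $(x,\theta,s)$. By analyticity, it has this rank at almost every $(x,\theta,s)$.

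By Fubini's theorem, for almost every $h>0$ we can choose $(\theta^h,s^h)$ with $\theta_i^h>0$, $\sum\theta^h_i=h$, $|s_i^h|\le h$, and the following property. For almost every $x$, the restriction of $\Psi(x,\cdot)$ to $\{\sum\theta_i=h\}$ is a submersion at $(\theta^h,s^h)$. Put $F_h=\Psi(\cdot,\theta^h,s^h)$ and $K=\max e_{\omega_i}$, so that $K=0$ when $r=0$. We claim that, for these $x$,

$$
x\in S_r(t)\ \Longrightarrow\ F_h(x)\in U_{r+Kh}(t+h). \tag{10}
$$

First let $0<r<\infty$. Lemma 2(b) gives primitives on $[0,t]$, ending at some $\alpha$, whose endpoints tend to $x$ and whose rescaled costs have upper limit below $r$. Continue them on successive intervals of lengths $\theta_1,\dots,\theta_m$ as follows. Set $\beta_i=\alpha+s_1+\dots+s_i$, and on the $i$-th interval use $w(t')=\beta_{i-1}+\omega_i(t'/\tau)$. Interpolate linearly over a length $\tau$ at both ends, so that this piece joins $\beta_{i-1}$ to $\beta_i$.

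Since the patterns are real, this construction is continuous in $(\theta,s)$ and adds at most $Kh+o(1)$ to the rescaled cost. By Lemma 1 and (9), the endpoints tend to $\Psi(x,\theta,s)$ whenever $\tau_k\to0$ and $(\theta^k,s^k)\to(\theta,s)$. The convergence is therefore uniform near $(\theta^h,s^h)$, and Lemma 4(b) gives (10).

Lemma 4(b) only requires a small uniform error. For $r=\infty$, we may therefore start from a point near $x$ at which the limit value at time $t$ is finite. For $r=0$, we start from a fixed control whose non-delayed endpoint is near $x$, and interpolate over a fixed small length. The resulting controls are independent of $\tau$ and have bounded cost. This proves (10) in all cases.

*3) Comparison of volumes.* Restrict the times to a bounded interval. The sets $S_r(t)$ then lie in a fixed ball. By Liouville's formula, the diffeomorphism $F_h$ has Jacobian at least $e^{-Ch}$ on this ball. Hence, in the situation of step 2,

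$$
\mathrm{vol}\,U_{r+Kh}(t+h)\ge e^{-Ch}\,\mathrm{vol}\,S_r(t) \tag{11}
$$

for almost every $h$, with an exceptional set independent of $t$ and of the level $r>0$. Every $h>0$ is a sum of two nonexceptional values, and $U_r\subset S_r$. So (11) holds for all $h$.

Take $r(t)=0$, or $r(t)=\infty$, or $r(t)=q+Kt$ with $q\in\mathbb Q$, on the interval where $q+Kt>0$. By (11), $t\mapsto e^{Ct}\mathrm{vol}\,S_{r(t)}(t)$ is nondecreasing. All but countably many $T$ are continuity points of all these functions. For such $T$, letting $t\uparrow T$ in (11) with $h=T-t$ shows that $S_{r(T)}(T)\setminus U_{r(T)}(T)$ is null. Together with step 1, this covers a countable dense set of levels containing $0$ and $\infty$, and (6) concludes. □

### D. Existence of Added Targets

**Proof of Theorem 3:** With $x=\Phi^ay$ and $x'=\Phi^by$, differentiation gives

$$
\partial_a\partial_bg(y,a,b)=-d\Phi^a(y)^{-1}df_2(x)\,df_1(x')\,f_2(x'). \tag{12}
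$$

Thus (3) says that $\partial_a\partial_bg(y,a,b)\in\mathbb Rf_2(y)$ for all $y,a,b$.

(a) Assume (3). By (12), the vector $g(y,a,b)-g(y,a,0)-g(y,0,b)+g(y,0,0)$ is parallel to $f_2(y)$, with norm at most $C|f_2(y)|$ on bounded sets. Let $\mu$ be balanced, with marginals $m_t$. Then $y=y_\mu$ satisfies

$$
\dot y=\int_J g(y,a,a)\,dm_t(a)+k(t)f_2(y)
$$

for some $k\in L^\infty$. Put $\beta(t)=\int_0^tk$. By (9), the curve $\tilde y=\Phi^{-\beta}(y)$ satisfies $\dot{\tilde y}=\int g(\tilde y,\beta+a,\beta+a)\,dm_t(a)$, so it comes from a diagonal control. Hence $\Phi^\alpha(y(T))=\Phi^{\alpha+\beta(T)}(\tilde y(T))$ lies in $\overline{\mathcal A_0}$.

Conversely, take $f_0=-f_1$ and any $x_0$. Then $\mathcal A_0$ is the orbit of $x_0$, a point or an embedded circle. If $\mathcal A_*=\mathcal A_0$ for all $T$, then $\int g(x_0,a,b)\,d\nu\in\mathbb Rf_2(x_0)$ for every $\nu\in\mathcal C$. Choose $\nu=\frac13(\delta_{(a,b)}+\delta_{(b,0)}+\delta_{(0,a)})$ and apply $\partial_a\partial_b$ to obtain (3).

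(b) Choose a covector $p$ at $x_0$ that annihilates $f_2$, $\mathrm{ad}_{f_2}f$, $\mathrm{ad}^2_{f_2}f$ and satisfies $p\cdot df_2\,df_1f_2=1$. Put $\gamma(a,b)=p\cdot g(x_0,a,b)$. Then $\gamma(a,a)=\gamma(0,0)+O(|a|^3)$, and $\partial_a\partial_b\gamma(0,0)=-1$ by (12). For $\nu=\frac12(\delta_{(L,-L)}+\delta_{(-L,L)})\in\mathcal C$ and small $L$,

$$
\int\gamma\,d\nu=\gamma(0,0)+2L^2+O(L^3)>\max_{|a|\le L}\gamma(a,a).
$$

Let $\eta$ be a first integral of $f_2$ near $x_0$ with $d\eta(x_0)=p$. On $\overline{\mathcal A_0}$ we have $\eta\le\eta(x_0)+T\max\gamma(a,a)+O(T^2)$. The constant control $\nu$ reaches a point $\bar x$ with $\eta(\bar x)=\eta(x_0)+T\int\gamma\,d\nu+O(T^2)$. For small $T$, this point lies in $(\Omega\cap\mathcal A_*)\setminus\overline{\mathcal A_0}$. By (7), that set contains a ball, and Theorem 2(a) applies. □

### E. Remarks

*Unconstrained problems with escaping orbits.* Suppose that the three fields are constant outside a compact set $Z$, that $f_2=e\ne0$ there, and that $\Phi^a(Z)\cap Z=\emptyset$ for all large $a$. Then $d\Phi^a(y)$ and $\Phi^a(y)-y-ae$ are bounded uniformly in $(a,y)$. So the solutions of (4) stay in a fixed ball for all real primitives $w$.

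Given a bounded open set of targets, take $L$ large. Every primitive reaching this set satisfies $|w(T)|\le L$. Moreover, for $y,z$ in the ball, $G$ is unchanged when $a$ and $b$ are truncated to $[-L,L]$. Truncating $w$ thus preserves the endpoint and does not increase the cost. On these targets, the unconstrained value equals the value under $(H_L)$, and Theorem 2(a) applies to it.

*Adjoint vectors.* Assume $(H_P)$, and let $\psi\in C^1(\mathbb R^n)$ be such that $W-\psi$ has a unique minimum point $\bar x$. By Theorem 1, the minimizers of $\tau^2C_T(u)-\psi(x(T))$ have endpoints $\bar x_\tau\to\bar x$. They solve $(\mathbf{OCP})_\tau$ for the targets $\bar x_\tau$. Their stationarity condition is the normal multiplier rule of [1], with $\tau^2p_\tau(T)=d\psi(\bar x_\tau)\to d\psi(\bar x)$.

## IV. Examples

### A. An Explicit Limit Value

In $\mathbb R^2=\mathbb C$, consider an oscillator with controlled frequency and delayed feedback:

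$$
\dot z(t)=z(t-\tau)-z(t)+iu(t)z(t),\qquad\phi\equiv1 .
$$

Assumption $(H_P)$ holds with $P=2\pi$, and $\mathcal A_0$ is the unit circle. Since $g(y,a,b)=(e^{i(b-a)}-1)y$,

$$
\log|y_\mu(T)|=\int_0^T\!\!\int(\cos(a-b)-1)\,d\mu_t\,dt .
$$

For $\delta\in[0,\pi]$, the pattern $\omega(s)=\delta s$ gives $\log|y_\mu(T)|=T(\cos\delta-1)$ at cost at most $T\delta^2$. No balanced control does better, by Lemma 3(c) and Jensen's inequality for the convex function $\arccos^2$. Therefore

$$
\mathcal A_*=\{e^{-2T}\le|z|\le1\},\qquad W(z)=T\arccos^2\Big(1+\frac{\log|z|}{T}\Big)\ \text{ on }\mathcal A_*.
$$

Here (B) holds at *every* point of the open annulus. Indeed, the primitives $w(t)=\delta\min(t,T-t)/\tau+\alpha t/T$ have rescaled cost tending to $T\delta^2$. Their endpoints converge locally uniformly to $\exp(T(\cos\delta-1)+i\alpha)$. This map of $(\delta,\alpha)$ is a local diffeomorphism for $0<\delta<\pi$. Lemma 4(b), applied on arbitrarily small neighborhoods, gives $\limsup\tau^2V_\tau\le W$.

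### B. Another Rate without Periodicity

Consider, with no constraint on the control,

$$
\dot x_1=ux_1,\qquad\dot x_2=x_1(t-\tau)-x_1(t)+ux_2,\qquad\phi\equiv(1,0).
$$

Without delay, $x_2\equiv0$. We show that, for every $T$ and every target with $\bar x_1,\bar x_2>0$,

$$
V_\tau(\bar x)\sim\frac{\log^2(1/\tau)}{\tau}.
$$

Thus Theorem 2(b) fails without $(H_P)$.

Put $\Delta(t)=w(t-\tau)-w(t)$. Then $x_1=e^w$ and $x_2(T)/x_1(T)=\int_0^T(e^\Delta-1)\,dt$. A control of cost $E$ satisfies $|\Delta|\le\sqrt{\tau E}$ and $\int\Delta^2\le\tau^2E$. If it reaches $\bar x$, then

$$
\bar x_2/\bar x_1\le\tau\sqrt{TE}+\tfrac12\tau^2E\,e^{\sqrt{\tau E}} .
$$

For fixed $\varepsilon\in(0,1)$, the right side tends to $0$ if $\sqrt{\tau E}\le(1-\varepsilon)\log(1/\tau)$. This proves the lower bound.

For the upper bound, let $w$ go linearly from $0$ to $-d$ on $[0,\tau]$, then linearly to $\log\bar x_1$ at time $T$. The cost is $d^2/\tau+O(1+d^2)$. The ratio $x_2(T)/x_1(T)$ is $O(\tau)$ for $d=0$. For $d=(1+\varepsilon)\log(1/\tau)$, it is at least $\tau(e^d-1)/d-T$, which tends to infinity. Some intermediate value of $d$ reaches $\bar x$.

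## V. Conclusion and Perspectives

Under $(H_P)$ or $(H_L)$, the reachable set of (1) has a limit as the delay vanishes, and this limit may exceed the closure of the non-delayed reachable set. Under the hypotheses of Theorem 2, almost every added target has a cost asymptotic to $W/\tau^2$. For such targets, $(\mathbf{OCP})_*$ is a natural candidate to replace $(\mathbf{OCP})_0$ as the starting point of a homotopy.

We have not proved convergence of the rescaled adjoint vectors for a fixed target, which a full justification of that method would require. It also remains to classify the blow-up rates for unconstrained problems with a general field $f_2$.

## VI. Appendix

Let $d$ denote the distance of $J$. Under $(H_L)$, every pattern is real.

**Lemma 3.** *(a) The measures $\nu_\omega$ form a dense subset of $\mathcal C$. So do the convex combinations of the $\nu_\omega$ with $\omega$ real.*

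*(b) $I$ is convex and lower semicontinuous.*

*(c) $I(\nu)\ge\int d(a,b)^2\,d\nu$, and $I(\nu)=0$ if and only if $\nu$ is diagonal.*

*(d) Let $\ell_k\to\infty$ and $\omega_k\in H^1([-1,\ell_k],J)$. Suppose that the laws of $(\omega_k(s),\omega_k(s-1))$, for $s$ uniform on $[0,\ell_k]$, converge to $\nu$. Then $\nu\in\mathcal C$ and $I(\nu)\le\liminf\ell_k^{-1}\int_0^{\ell_k}\omega_k'^2$.*

**Proof:** Let $\mathcal K$ be the closure of the set of the $\nu_\omega$. Periodicity gives $\mathcal K\subset\mathcal C$, and a diagonal argument shows that $I$ is lower semicontinuous.

(d) Join $\omega_k(\ell_k)$ to $\omega_k(0)$ in unit time, with energy at most $(\operatorname{diam}J)^2$. Extend the resulting loop on $[0,\ell_k+1]$ periodically. The pairs with $s\in[1,\ell_k]$ are unchanged, so the law changes by $O(1/\ell_k)$ in total variation. This gives the inequality, and also $\nu\in\mathcal K$.

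(b) Given two patterns and $\lambda\in(0,1)$, follow $\omega$ up to time $\lambda\ell$, connect in unit time, and follow $\tilde\omega$ up to time $\ell$. Letting $\ell\to\infty$ in the proof of (d) shows that $\lambda\nu_\omega+(1-\lambda)\nu_{\tilde\omega}$ lies in $\mathcal K$, with $I$ at most $\lambda e_\omega+(1-\lambda)e_{\tilde\omega}$ there. Passing to limits, we find that $\mathcal K$ and $I$ are convex.

(a) Let $\nu\in\mathcal C$. Rounding both coordinates by the same map onto a fine finite net approximates $\nu$ and keeps the marginals equal. The result is a circulation on a finite directed graph. By successively removing cycles, it is a convex combination of measures $\frac1m\sum_{j=1}^m\delta_{(a_j,a_{j-1})}$ with $a_0=a_m$. Such a measure is the limit of $\nu_\omega$ as $\varepsilon\to0$, where $\omega$ is the real $m$-periodic pattern equal to $a_j$ on $[j,j+1-\varepsilon]$ and linear in between. Since $\mathcal K$ is closed and convex, both claims follow.

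(c) By the Cauchy–Schwarz inequality, $d(\omega(s),\omega(s-1))^2\le\int_{s-1}^s\omega'^2$. Averaging and passing to the limit gives the lower bound. Constant patterns give $I(\delta_{(a,a)})=0$. By (b), $I$ vanishes on every diagonal measure. □

We also recall a standard consequence of Brouwer's theorem.

**Lemma 4.** *(a) Let $F$ be continuous on a closed ball $\bar B(\theta^*,\rho)\subset\mathbb R^n$, with $|F(\theta)-\theta|\le\rho/2$. Then its image contains $B(\theta^*,\rho/2)$.*

*(b) Let $\Psi$ be a $C^1$ map into $\mathbb R^n$ which is a submersion at $\theta^*$, and let $Q$ be a neighborhood of $\theta^*$. Some fixed neighborhood of $\Psi(\theta^*)$ is contained in $F(Q)$ for every continuous $F$ close enough to $\Psi$, uniformly on $Q$.*

**Proof:** For $\xi\in B(\theta^*,\rho/2)$, the map $\theta\mapsto\theta-F(\theta)+\xi$ sends the closed ball into itself, so it has a fixed point. For (b), compose $F$ with a local right inverse of $\Psi$ and apply (a). □
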